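\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[top=1.0in,bottom=1.08in,left=0.75in,right=0.75in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Coverage Depth in DNA Storage:\\ Random Codes Are Optimal to All Orders among Linear Codes of Fixed Rate and Field Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA storage system is read by random sampling, so the cost of retrieval depends on how many samples the decoder needs. We study the \emph{non-random access} setting. Here $k$ information strands are encoded into $n$ strands by a linear code over $\bbF_q$, the encoded strands are sampled uniformly, with replacement and without noise, and all information strands must be recovered. Wang and Yaakobi showed that, at a fixed rate and field size, the minimum expected number of samples $T(q,n,k)$ exceeds the MDS bound by $\Theta(1)$. They asked for the constant, and for constructions that improve on random codes. We prove that any such improvement is smaller than every power of $1/n$. More generally, let $d=\min\{k,n-k\}\geq1$. For every $k\times n$ matrix over $\bbF_q$ and every $s$, we show that a random set of $s$ columns has full rank with probability at most $\prod_{i>|s-k|}(1-q^{-i})+Cd^{-c\log_q d}$, where $c,C>0$ are absolute constants. A uniformly random matrix achieves the first term, while earlier converse bounds leave an error that is polynomial in $1/d$. For fixed $q$ and $d\to\infty$, this gives the complete asymptotic expansion of $T(q,n,k)$. It also determines the largest number of bases of an $\bbF_q$-representable matroid of rank $k$ on $n$ elements, up to a relative error of $d^{-\Omega(\log d)}$.
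\end{abstract}

\section{Introduction}
Synthetic DNA can hold digital data at very high density and for a very long time \cite{church,goldman}. The data is written into many short strands, which are kept in an unordered pool. A sequencer reads the pool by drawing strands at random, and it may draw the same strand many times. The number of reads needed for decoding, known as the \emph{coverage depth}, therefore accounts for much of the cost and delay of retrieval.

Bar-Lev \textit{et al.} \cite{barlev} formulated this as a coding problem. A generator matrix $G\in\bbF_q^{k\times n}$ encodes $k$ information strands into $n$ strands, and each read reveals a uniformly random column of $G$. In the \emph{random access} setting the user wants one information strand. In the \emph{non-random access} setting, which is our subject, the user wants all of them, so sampling continues until the columns span $\bbF_q^k$. Let $T(q,n,k)$ be the smallest possible expected number of samples, and let $H_n$ be the $n$-th harmonic number. Then $T(q,n,k)\geq n(H_n-H_{n-k})$, with equality when a maximum distance separable (MDS) code exists \cite{barlev}.

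Over a fixed field, there are no long MDS codes of a fixed rate $R\in(0,1)$. Wang and Yaakobi \cite{wang} proved that in this regime the gap to the MDS bound stays between two positive constants, with the upper bound coming from random codes. They left two questions open: what is the limit of the gap, and can other constructions improve on random codes? There is reason to hope for an improvement. In all the cases solved recently, the optimal codes are highly structured \cite{gross,kong}. Moreover, in small dimension, spreading the columns evenly gains a term of order $1/n$ (see Example~\ref{exa:even}).

In this work, we show that at a fixed rate and field size no gain of any polynomial order is possible. With $r=n-k$, we prove that in this regime
\begin{equation}\label{eq:intro}
T(q,n,k)=n(H_n-H_r)+n\sum_{t=0}^{r-1}\frac{1-\prod_{i>t}(1-q^{-i})}{r-t}-O\big(n^{-c'\log n}\big),
\end{equation}
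where $c'>0$ depends only on $q$. Random codes attain the right-hand side, so they are optimal in every term of the asymptotic expansion. For example, for even $n$,
\[
T(2,n,n/2)=n(H_n-H_{n/2})+3.213\ldots+\frac{7.437\ldots}{n}+O(n^{-2}).
\]
Formula \eqref{eq:intro} follows from a bound on the probability that random columns of an arbitrary matrix have full rank. That bound holds for all field sizes and all rates. We prove it by an induction over hyperplanes, in which every step divides the error by a fixed power of $\min\{k,r\}$.

Section~\ref{sec:pre} sets up the problems and reviews earlier work. Section~\ref{sec:rank} states the bound on the probability of full rank and reduces it to one induction step, which is proved in Section~\ref{sec:step}. Section~\ref{sec:samples} derives the results on $T(q,n,k)$, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:pre}
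\subsection{Notations and Problem Formulation}
Throughout, $q$ is a prime power and $1\leq k<n$. We write $r=n-k$ and $d=\min\{k,r\}$. Let $[n]=\{1,\ldots,n\}$, let $(a)_s=a(a-1)\cdots(a-s+1)$, and let $a^+=\max\{a,0\}$. A \emph{hyperplane} is a $(k-1)$-dimensional subspace of $\bbF_q^k$. Columns with different indices are regarded as different, even if they are equal as vectors.

For a rank-$k$ matrix $G\in\bbF_q^{k\times n}$, let $\tau(G)$ be the number of uniform samples, taken with replacement, until the sampled columns span $\bbF_q^k$. Thus $T(q,n,k)=\min_G\bbE[\tau(G)]$. For a matrix $G\in\bbF_q^{k\times n}$ of any rank and $0\leq s\leq n$, let
\[
\beta_s(G)=\Pr\big[\text{a uniformly random set of $s$ columns of $G$ has rank }\min\{s,k\}\big].
\]
For $0\leq s\leq k$, this is the probability of linear independence, and it is nonincreasing in $s$. Define
\[
p_{k,s}=\prod_{i=k-s+1}^{k}(1-q^{-i})\quad(0\leq s\leq k),\qquad \pi_t=\prod_{i=t+1}^{\infty}(1-q^{-i})\quad(t\geq0).
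\]
Here $p_{k,s}$ is the probability that $s$ independent uniform vectors of $\bbF_q^k$ are linearly independent. We will use the elementary estimates
\begin{equation}\label{eq:pi}
\pi_t\geq\frac14,\qquad 1-\pi_t\leq\frac{q^{-t}}{q-1},\qquad \pi_{k-s}\leq p_{k,s}\leq\pi_{k-s}+q^{-k}.
\end{equation}
If $G$ is uniformly random and $t=|s-k|$, then
\begin{equation}\label{eq:random}
\bbE_G[\beta_s(G)]=\prod_{i=t+1}^{t+\min\{s,k\}}(1-q^{-i})\geq\pi_t .
\end{equation}
In small dimension, a structured matrix does noticeably better than a random one.

\begin{example}\label{exa:even}
Suppose that $q^k$ divides $n$, and let $G$ contain every vector of $\bbF_q^k$ exactly $n/q^k$ times. Then
\[
\beta_k(G)=\prod_{i=0}^{k-1}\frac{n-nq^{i-k}}{n-i}\geq p_{k,k}\left(1+\frac{k(k-1)}{2n}\right).
\]
The gain arises because a column that has been drawn is removed from the span's share of the remaining columns.
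\end{example}

We ask whether such gains survive when both $k$ and $r$ are large.

\begin{problem}\label{pro:rank}
Determine how far $\beta_s(G)$ can exceed $\pi_{|s-k|}$ when $d$ is large.
\end{problem}

\begin{problem}\label{pro:samples}
Determine the asymptotic expansion of $T(q,n,k)$ for fixed $q$ and $k=Rn$, and decide whether some linear code improves on random codes in any of its terms.
\end{problem}

\subsection{Related Works}
Bertuzzo \textit{et al.} \cite{bertuzzo} initiated the study of coverage depth over small fields. The following formula, written here in our notation, links the two problems.

\begin{lemma}[See \cite{bertuzzo}, Proposition 2, and \cite{wang}, Lemma 2]\label{lem:formula}
For every rank-$k$ matrix $G\in\bbF_q^{k\times n}$,
\[
\bbE[\tau(G)]=n(H_n-H_r)+n\sum_{t=0}^{r-1}\frac{1-\beta_{k+t}(G)}{r-t}.
\]
\end{lemma}

For fixed $q$ and $k=Rn$, Wang and Yaakobi \cite[Section VI]{wang} proved that
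\begin{equation}\label{eq:WY}
\frac{1}{(q+1)(1-R)}-o(1)\leq T(q,n,k)-n(H_n-H_r)\leq\frac{2q}{(q-1)^2(1-R)}+o(1).
\end{equation}
Gross \textit{et al.} \cite{gross} computed the average coverage depth of random linear codes exactly and halved the upper bound in \eqref{eq:WY}. They also proved that simplex, Hamming and first-order Reed--Muller codes are optimal for their parameters. The optimality of simplex codes was obtained independently by Kong \textit{et al.} \cite{kong}. In these three families, $d$ is only logarithmic in $n$.

The case $s=k$ of Problem~\ref{pro:rank} is a Tur\'an-type question, since $\binom nk\beta_k(G)$ is the number of bases among the columns. Ellis \textit{et al.} \cite{ellis} used the constant $\pi_0$ to disprove a conjecture on the Tur\'an densities of daisies. Van der Pol \textit{et al.} \cite[Theorem 1.2]{vdpol} proved that for $k\geq2$ the number of bases is at most
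\begin{equation}\label{eq:turan}
\frac{n^k}{k!}\prod_{i=0}^{k-1}\frac{q^k-q^i}{q^k-1},
\end{equation}
and that this is attained when $(q^k-1)/(q-1)$ divides $n$. They note that the binary case is implicit in work of Alon \cite{alon}.

These results can be carried over to constant rate by a standard averaging step. One conditions on $k-K$ sampled columns and passes to the quotient by their span, where $K=\lceil2\log_qd\rceil$. For fixed $q$, this turns \eqref{eq:turan} into
\begin{equation}\label{eq:baseline}
\beta_k(G)\leq\pi_0+O\big((\log d)^2/d\big).
\end{equation}
In the same way, the bound behind the optimality of simplex codes \cite[Theorem IV.1]{gross} yields the leading constant of the gap in \eqref{eq:WY}. We regard these consequences as the baseline for this work, and we know of no converse with a superpolynomially small error. The error in \eqref{eq:baseline} comes from the effect in Example~\ref{exa:even}, which can occur in an individual quotient. To remove it, one has to use the fact that all the quotients come from one code of large dimension.

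Two of our tools are classical. Sums over the subspaces of $\bbF_q^k$ underlie the exact formulas in \cite{wang,kong}. Bounding a weight distribution through its moments and a polynomial majorant is the idea of the linear programming method \cite{delsarte} and of work on bounded independence \cite{diakonikolas,bazzi}. We combine them in an induction that improves its own error term, with the following results.
\begin{itemize}
\item For every matrix and every $s$, we prove that $\beta_s(G)\leq\pi_{|s-k|}+Cd^{-c\log_qd}$ with absolute constants $c,C>0$ (Theorem~\ref{thm:rank}). For fixed $q$, this replaces the error in \eqref{eq:baseline} by $d^{-\Omega(\log d)}$.
\item We determine $T(q,n,k)$ up to an additive error of $O\big(\frac nr d^{-(c/2)\log_qd}\big)$ (Theorem~\ref{thm:samples}). For fixed $q$ and $d\to\infty$, this gives every term of its asymptotic expansion (Corollary~\ref{cor:expansion}).
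\item We show that, for every fixed number of reads, no linear code has a success probability that exceeds the random coding average by more than $Cd^{-c\log_qd}$. The same holds on erasure channels (Corollary~\ref{cor:budget}).
\end{itemize}

\section{Upper Bound on the Probability of Full Rank}\label{sec:rank}
This section addresses Problem~\ref{pro:rank}.

\begin{theorem}\label{thm:rank}
There are absolute constants $c,C>0$ with the following property. For every prime power $q$, all $1\leq k<n$, every $G\in\bbF_q^{k\times n}$ and every $0\leq s\leq n$,
\[
\beta_s(G)\leq\pi_{|s-k|}+\delta(q,d),\qquad\text{where}\quad\delta(q,d)=Cd^{-c\log_qd}.
\]
\end{theorem}

For $0\leq s\leq k$, we compare $G$ with a random matrix through the ratio $\theta_s(G)=\beta_s(G)/p_{k,s}$. For real $N\geq k$, the largest possible relative gain is
\[
\varepsilon(k,N)=\sup\big\{\theta_s(G)-1:\ n\geq N,\ G\in\bbF_q^{k\times n},\ 0\leq s\leq k\big\}.
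\]
The supremum includes matrices of every rank. Since $\theta_0(G)=1$ and $p_{k,s}\geq1/4$, we have $0\leq\varepsilon(k,N)\leq3$. The theorem rests on the next lemma, whose proof is given in Section~\ref{sec:step}.

\begin{lemma}\label{lem:step}
There is an absolute constant $k_0$ such that, for every $q$, every $k\geq k_0$ and every $N\geq qk^6$,
\[
\varepsilon(k,N)\leq k^{-1/2}\,\varepsilon\Big(k-1,\frac{N}{2q}\Big)+e^{-(\ln k)^2/60}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
We first reduce to $s\leq k$. Let $s>k$. If $G$ has rank less than $k$, then $\beta_s(G)=0$. Otherwise, let $G^\perp\in\bbF_q^{r\times n}$ be a parity-check matrix. A set of columns of $G$ spans $\bbF_q^k$ if and only if the complementary columns of $G^\perp$ are independent. Hence $\beta_s(G)=\beta_{n-s}(G^\perp)$. Replacing $(G,k,s)$ by $(G^\perp,r,n-s)$ changes neither $d$ nor $|s-k|$. We may therefore assume that $s=k-t$ with $t\geq0$.

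By enlarging $C$, we may assume that $d$ exceeds any given absolute constant. If $q>d^{1/12}$, then \eqref{eq:pi} gives
\[
\beta_s(G)\leq1\leq\pi_t+2/q\leq\pi_t+2d^{-(\log_qd)/144}.
\]
So assume that $q\leq d^{1/12}$, and put
\[
K=\lfloor d^{1/12}\rfloor,\qquad J=\left\lfloor\frac{\ln d}{4\ln(2q)}\right\rfloor.
\]
Since $\log_qd\geq12$, we have $J\geq\frac18\log_qd-1\geq\frac1{24}\log_qd$. For $0\leq j\leq J$ and large $d$,
\[
K-j\geq d^{1/13}\geq k_0\qquad\text{and}\qquad d/(2q)^j\geq d^{3/4}\geq qK^6 .
\]
Thus Lemma~\ref{lem:step} can be applied $J$ times, starting from $\varepsilon(K,d)$. Bounding the last value of $\varepsilon$ by $3$ and summing a geometric series, we obtain
\begin{equation}\label{eq:iterate}
\varepsilon(K,d)\leq3d^{-J/26}+2e^{-(\ln d)^2/10140}\leq5d^{-(\log_qd)/15000}.
\end{equation}

If $t\geq K$, then $\beta_s(G)\leq1\leq\pi_t+q^{-K}$. If $t<K$, sample the $s$ columns in order and condition on the first $k-K$ of them. If these are dependent, then so is the whole sample. Otherwise, the quotient by their span has dimension $K$, and the remaining $r+K\geq d$ columns define a matrix in this quotient. The sample is independent exactly when its last $K-t$ columns are independent in the quotient. Therefore, by \eqref{eq:pi},
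\[
\beta_s(G)\leq p_{K,K-t}\big(1+\varepsilon(K,d)\big)\leq\pi_t+q^{-K}+\varepsilon(K,d).
\]
For large $d$, the term $q^{-K}$ is smaller than the right-hand side of \eqref{eq:iterate}. This proves the theorem with $c=1/15000$.
\end{IEEEproof}

Taking $s=k$ and using \eqref{eq:random} gives the following statement about matroids.

\begin{corollary}\label{cor:bases}
For $1\leq k<n$, the largest number of bases of an $\bbF_q$-representable matroid of rank $k$ on $n$ elements lies between $\pi_0\binom nk$ and $\big(\pi_0+\delta(q,d)\big)\binom nk$.
\end{corollary}

\begin{remark}
The error $\delta(q,d)$ is smaller than every power of $1/d$ as long as $q=d^{o(1)}$. Some restriction on $q$ is needed for this, because an MDS code has $\beta_k(G)=1\geq\pi_0+1/q$ and exists whenever $q\geq n-1$. It is also necessary that both $k$ and $r$ be large. Indeed, by \eqref{eq:random} and duality, some matrix has $\beta_k(G)\geq p_{d,d}\geq\pi_0+q^{-d-1}/4$.
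\end{remark}

\section{From Hyperplanes to the Whole Space}\label{sec:step}
In this section, we prove Lemma~\ref{lem:step}. Fix $n\geq N\geq qk^6$ and $G\in\bbF_q^{k\times n}$, and abbreviate $\beta_s=\beta_s(G)$ and $\theta_s=\theta_s(G)$. We assume throughout that $k$ exceeds a sufficiently large absolute constant.

The plan is as follows. We express $\theta_s-\theta_{s+1}$ as an average over hyperplanes of a product of two factors. One factor is the relative excess of columns in the hyperplane, which is typically small. The other is the value of $\theta_s$ inside the hyperplane, which is controlled by $\varepsilon(k-1,N/(2q))$. The remaining difficulty is that the numbers of columns in the hyperplanes need not be binomially distributed. We show that the gain from such a deviation is outweighed by a loss from dependencies early in the sample.

\subsection{Counting Samples inside Hyperplanes}
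For a hyperplane $\cU$, let $z_\cU$ be the number of columns of $G$ in $\cU$. For $0\leq s\leq k-1$, let $\beta_s(\cU)$ be the probability that $s$ distinct random columns among these are independent, with $\beta_s(\cU)=0$ if $z_\cU<s$. Put $\theta_s(\cU)=\beta_s(\cU)/p_{k-1,s}$. We write $\bbE_\cU$ for the average over all hyperplanes.

For $0\leq s\leq k$, define the following polynomials in $z$:
\[
w(z)=\frac{qz}{n},\qquad b_s(z)=\frac{q(z-s)}{n-s}-1,\qquad\rho_s(z)=q^s\frac{(z)_s}{(n)_s}=\prod_{i=0}^{s-1}\big(1+b_i(z)\big).
\]
In particular, $\rho_{s+1}-\rho_s=b_s\rho_s$. Inside $\bbE_\cU$, every function of $z$ is evaluated at $z_\cU$.

\begin{lemma}\label{lem:count}
For $0\leq s\leq k-1$,
\begin{align}
\bbE_\cU[\rho_s\beta_s(\cU)]&=\frac{1-q^{s-k}}{1-q^{-k}}\,\beta_s,\qquad\text{that is,}\qquad\bbE_\cU[\rho_s\theta_s(\cU)]=\theta_s,\label{eq:mass}\\
\bbE_\cU[b_s\rho_s\theta_s(\cU)]&=(q-1)(\theta_s-\theta_{s+1}).\label{eq:drift}
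\end{align}
Moreover, for $0\leq s\leq k-2$,
\begin{equation}\label{eq:kill}
\bbE_\cU\big[\rho_{s+1}\big(\beta_s(\cU)-\beta_{s+1}(\cU)\big)\big]\leq q(\beta_s-\beta_{s+1}).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
A subspace of dimension $j$ lies in a fraction $f_j=(q^{k-j}-1)/(q^k-1)$ of the hyperplanes. Note that
\[
q^sf_s=\frac{1-q^{s-k}}{1-q^{-k}}=\frac{p_{k-1,s}}{p_{k,s}}\leq1 .
\]
Choose an ordered sample of $s+1$ distinct columns and, independently, a uniform hyperplane $\cU$. Consider the event that the first $s$ columns are independent and lie in $\cU$. Conditioning first on $\cU$ and then on the sample gives $q^{-s}\bbE_\cU[\rho_s\beta_s(\cU)]=f_s\beta_s$. This is \eqref{eq:mass}.

Next, require in addition that the last column lies in $\cU$. Given that the first $s$ columns are independent, the whole sample has rank $s$ or $s+1$. Hence
\begin{equation}\label{eq:twoways}
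q^{-s-1}\bbE_\cU[\rho_{s+1}\beta_s(\cU)]=f_s(\beta_s-\beta_{s+1})+f_{s+1}\beta_{s+1}.
\end{equation}
For $s\leq k-2$, subtracting \eqref{eq:mass} at $s+1$ shows that the left-hand side of \eqref{eq:kill} equals $q^{s+1}f_s(\beta_s-\beta_{s+1})$. This proves \eqref{eq:kill}.

Finally, we have $1-f_{s+1}/f_s=(1-q^{-1})/(1-q^{s-k})$ and $p_{k,s+1}=(1-q^{s-k})p_{k,s}$. Multiplying \eqref{eq:twoways} by $q^{s+1}/p_{k-1,s}=q/(f_sp_{k,s})$ therefore gives
\[
\bbE_\cU[\rho_{s+1}\theta_s(\cU)]=q\theta_s-(q-1)\theta_{s+1}.
\]
Subtracting \eqref{eq:mass} yields \eqref{eq:drift}.
\end{IEEEproof}

\subsection{The Number of Columns in a Hyperplane}
We fix the parameters
\[
L=2\left\lfloor\frac{\ln k}{100}\right\rfloor,\qquad x=\left\lfloor\frac{k}{2L}\right\rfloor,\qquad\eta=\frac2x,\qquad h=\left\lfloor\frac k2\right\rfloor .
\]
Thus $L$ is even, $e^L\leq k^{1/50}$, $Lx\leq h$, and $4L\leq\eta k\leq5L$.

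A direct computation gives $b_i-(w-1)=i(w-q)/(n-i)$. Since $qk/(n-k)\leq2k^{-5}\leq\eta/2$, it follows that
\begin{equation}\label{eq:bw}
|b_i-(w-1)|\leq\eta/2\qquad(0\leq i\leq k)
\end{equation}
whenever $|w-q|\leq q$. This covers all real $z\in[0,n]$, and also all complex $z$ with $|w-1|\leq1$. For integers $0\leq z\leq n$, we have $b_i\leq w-1$ and
\begin{equation}\label{eq:rho}
0\leq\rho_s\leq w^{s-j}\rho_j\qquad(0\leq j\leq s\leq k).
\end{equation}
Indeed, $\rho_s=0$ if $z<s$, and otherwise every factor of $\rho_s$ lies in $(0,w]$.

For integers $0\leq z\leq n$, define
\[
\Psi_s(z)=\big(\eta-b_s(z)\big)^+\rho_s(z).
\]
By \eqref{eq:bw} and \eqref{eq:rho},
\begin{equation}\label{eq:Psi}
\Psi_s\leq\big(1+\tfrac32\eta-w\big)^+w^s .
\end{equation}
If $z$ is binomial with parameters $n$ and $1/q$, then the mean of $\Psi_s$ is very close to $\eta$. The next lemma shows that its mean over the hyperplanes can be substantially larger only if $h$ random columns have a comparable chance of being dependent.

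\begin{lemma}\label{lem:sizes}
For $k/2\leq s\leq k-1$,
\[
\bbE_\cU[\Psi_s]\leq\eta\Big(1+2qe^{21L}(1-\beta_h)+2e^{11L}k^{-L}\Big).
\]
\end{lemma}

The proof uses two claims. The moments $\bbE_\cU[\rho_j]$ may be very large, because of a few hyperplanes that contain many columns. Claim~\ref{cla:measure} lowers the weight of such hyperplanes so that the moments become nearly binomial. Claim~\ref{cla:moments} then passes from the moments to $\Psi_s$.

\begin{claim}\label{cla:measure}
There is a nonnegative measure $\mu$ on $\{0,\ldots,n\}$ that agrees with the distribution of $z_\cU$ on the set $\{w\leq1+2\eta\}$ and satisfies
\[
\left|\int\rho_s\dd\mu-1\right|\leq2qe^{10L}(1-\beta_h)+2^{-k/2}\qquad(0\leq s\leq h).
\]
\end{claim}

\begin{IEEEproof}[Proof of Claim~\ref{cla:measure}]
Put $\omega_\cU=1$ if $w(z_\cU)\leq1+2\eta$, and $\omega_\cU=\beta_h(\cU)$ otherwise. Define $\mu$ by $\int F\dd\mu=\bbE_\cU[\omega_\cU F(z_\cU)]$. Let
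\[
D(\cU)=\sum_{j=0}^{h-1}\rho_{j+1}(z_\cU)\big(\beta_j(\cU)-\beta_{j+1}(\cU)\big).
\]
Every term is nonnegative, and \eqref{eq:kill} gives $\bbE_\cU[D(\cU)]\leq q(1-\beta_h)$. Fix $s\leq h$ and consider two cases.
\begin{itemize}
\item Suppose that $w(z_\cU)\leq1+2\eta$. By \eqref{eq:rho}, $\rho_s\leq(1+2\eta)^k\rho_{j+1}\leq e^{10L}\rho_{j+1}$ for all $j<s$. Hence
\[
0\leq\rho_s\big(1-\beta_s(\cU)\big)=\sum_{j=0}^{s-1}\rho_s\big(\beta_j(\cU)-\beta_{j+1}(\cU)\big)\leq e^{10L}D(\cU).
\]
\item Suppose that $w(z_\cU)>1+2\eta$. By \eqref{eq:bw}, all $b_i$ are positive, so $\rho_j$ increases with $j$. Hence
\[
0\leq\rho_s\big(\beta_s(\cU)-\beta_h(\cU)\big)=\sum_{j=s}^{h-1}\rho_s\big(\beta_j(\cU)-\beta_{j+1}(\cU)\big)\leq D(\cU).
\]
\end{itemize}
In both cases, $\rho_s|\omega_\cU-\beta_s(\cU)|\leq e^{10L}D(\cU)$. Averaging gives
\[
\left|\int\rho_s\dd\mu-\bbE_\cU[\rho_s\beta_s(\cU)]\right|\leq qe^{10L}(1-\beta_h).
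\]
By \eqref{eq:mass}, the quantity $\bbE_\cU[\rho_s\beta_s(\cU)]$ lies between $\beta_h-2^{-k/2}$ and $1$. The claim follows.
\end{IEEEproof}

\begin{claim}\label{cla:moments}
Let $\mu$ be a nonnegative measure on $\{0,\ldots,n\}$ such that $|\int\rho_j\dd\mu-1|\leq\Delta$ for all $0\leq j\leq h$. Then, for $k/2\leq s\leq k-1$,
\[
\int\Psi_s\dd\mu\leq\eta\Big(1+e^{11L}\big(\Delta+k^{-L}\big)\Big).
\]
\end{claim}

\begin{IEEEproof}[Proof of Claim~\ref{cla:moments}]
Let $\mu_0$ be the binomial distribution with parameters $n$ and $1/q$. Then $\int\rho_j\dd\mu_0=1$ for $0\leq j\leq k$. We work with the variable $\xi=w^x-1$.

\emph{Step 1: Moments of $\xi$.} Let $0\leq j\leq2k$ and $y=jq/n\leq1$. Using $w\leq e^{w-1}$ and $e^y-1\leq y+y^2$, we get
\begin{equation}\label{eq:mgf}
\int w^j\dd\mu_0\leq e^{-j}\Big(1+\frac{e^y-1}{q}\Big)^n\leq e^{j^2q/n}\leq2 .
\end{equation}
The power $z^j$ is a nonnegative combination of $(z)_0,\ldots,(z)_j$, with Stirling numbers as coefficients. So, for $j\leq h$, the power $w^j$ is a nonnegative combination of $\rho_0,\ldots,\rho_j$, and the coefficients sum to $\int w^j\dd\mu_0$. It follows that $|\int w^j\dd\mu-\int w^j\dd\mu_0|\leq2\Delta$. Since $Lx\leq h$, expanding $(w^x-1)^j$ gives
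\begin{equation}\label{eq:xi}
\left|\int\xi^j\dd\mu-\int\xi^j\dd\mu_0\right|\leq2^{j+1}\Delta\qquad(0\leq j\leq L).
\end{equation}

\emph{Step 2: Approximation by a polynomial in $\xi$.} Regard the polynomial $\Phi=(\eta-b_s)\rho_s$ as an analytic function of $\xi$ on the complex disc $|\xi|\leq1/2$, through the principal branch of $w=(1+\xi)^{1/x}$. On this disc, $|w-1|\leq2^{1/x}-1\leq1/x=\eta/2$. By \eqref{eq:bw}, we then have $|b_i|\leq\eta$ for all $i\leq k$. Therefore
\[
|\Phi|\leq2\eta(1+\eta)^k\leq\Lambda,\qquad\text{where }\Lambda=2\eta e^{8L}.
\]
By Cauchy's estimate, the Taylor coefficients of $\Phi$ at $\xi=0$ satisfy $|a_j|\leq\Lambda2^j$. Let $P=\sum_{j=0}^{L-1}a_j\xi^j$. We show that
\begin{equation}\label{eq:approx}
|\Psi_s-P|\leq3\Lambda(4\xi)^L\qquad\text{for every }z\in\{0,\ldots,n\}.
\end{equation}
If $|\xi|\leq1/4$, then $b_s\leq\eta$ and so $\Psi_s=\Phi$. In this case,
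\[
|\Psi_s-P|\leq\Lambda\sum_{j\geq L}(2|\xi|)^j\leq2\Lambda(2|\xi|)^L .
\]
If $|\xi|>1/4$, then
\[
|P|\leq\Lambda\sum_{j<L}2^{-j}(4|\xi|)^j\leq2\Lambda(4|\xi|)^L .
\]
Also, $(1-w)w^s\leq1/(s+1)\leq2/k\leq\eta/2$ for every $w\geq0$. So \eqref{eq:Psi} gives
\[
0\leq\Psi_s\leq\tfrac32\eta\big(1+\tfrac32\eta\big)^k+\tfrac12\eta\leq\Lambda\leq\Lambda(4|\xi|)^L .
\]
As $L$ is even, this proves \eqref{eq:approx} in both cases.

\emph{Step 3: Estimates under $\mu_0$.} Let $\cA=\{|w-1|>k^{-2}\}$. Since $n/q\geq k^6$, the Chernoff bound gives $\mu_0(\cA)\leq2e^{-k^2/3}$. By the Cauchy--Schwarz inequality and \eqref{eq:mgf},
\[
\int_\cA w^j\dd\mu_0\leq2e^{-k^2/6}\qquad(0\leq j\leq k).
\]
Outside $\cA$, we have $|\xi|\leq e^{x/k^2}-1\leq1/k$ and $b_s\leq k^{-2}<\eta$. On $\cA$, we use the bounds $\xi^L\leq1+w^{Lx}$ and $(b_s-\eta)^+\rho_s\leq w^{s+1}$. Finally, $\Phi=\eta\rho_s-(\rho_{s+1}-\rho_s)$ has mean $\eta$ under $\mu_0$, and $\Psi_s=\Phi+(b_s-\eta)^+\rho_s$. Hence
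\begin{equation}\label{eq:binomial}
\int\xi^L\dd\mu_0\leq k^{-L}+4e^{-k^2/6}\leq2k^{-L},\qquad
\int\Psi_s\dd\mu_0\leq\eta+2e^{-k^2/6}\leq\eta\big(1+k^{-L}\big).
\end{equation}

\emph{Step 4: Comparison of $\mu$ and $\mu_0$.} We apply \eqref{eq:approx} under $\mu$, then \eqref{eq:xi}, and then \eqref{eq:approx} under $\mu_0$. This gives
\begin{align*}
\int\Psi_s\dd\mu&\leq\int\big(P+3\Lambda4^L\xi^L\big)\dd\mu\\
&\leq\int\big(P+3\Lambda4^L\xi^L\big)\dd\mu_0+\Lambda\Delta\Big(\sum_{j<L}2^{2j+1}+6\cdot8^L\Big)\\
&\leq\int\Psi_s\dd\mu_0+6\Lambda4^L\int\xi^L\dd\mu_0+7\Lambda8^L\Delta .
\end{align*}
By \eqref{eq:binomial}, the last line is at most $\eta\big(1+25e^{8L}4^Lk^{-L}+14e^{8L}8^L\Delta\big)$. Both $25e^{8L}4^L$ and $14e^{8L}8^L$ are at most $e^{11L}$ for large $k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sizes}]
Let $\mu$ be the measure from Claim~\ref{cla:measure}. By \eqref{eq:Psi}, $\Psi_s$ vanishes when $w>1+2\eta$, so $\bbE_\cU[\Psi_s]=\int\Psi_s\dd\mu$. Apply Claim~\ref{cla:moments} with $\Delta=2qe^{10L}(1-\beta_h)+2^{-k/2}$, and use $2^{-k/2}\leq k^{-L}$.
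\end{IEEEproof}

\subsection{The Induction Step}
The bound in Lemma~\ref{lem:sizes} carries the small factor $\eta$. We need it only for the last $(\ln k)^2$ or so columns of the sample, because before that point a random matrix has almost no dependencies.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:step}]
Put
\[
\varepsilon'=\varepsilon\Big(k-1,\frac N{2q}\Big),\qquad m=\lceil(\ln k)^2\rceil,\qquad s_1=k-m,\qquad\lambda=1-\beta_{s_1},\qquad u_s=\theta_s-1 .
\]
Since $s_1\geq k/2$, we have $\lambda\geq1-\beta_h$. For $s\leq s_1$, the estimates \eqref{eq:pi} give $\theta_s\leq\beta_s/\pi_m\leq\beta_s+4\cdot2^{-m}$. Hence
\begin{equation}\label{eq:early}
u_s\leq4\cdot2^{-m}\quad(s\leq s_1),\qquad u_{s_1}\leq-\lambda+4\cdot2^{-m}.
\end{equation}

Now let $s_1\leq s\leq k-1$. Combining \eqref{eq:mass} and \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:key}
(q-1)(\theta_{s+1}-\theta_s)+\eta\theta_s=\bbE_\cU\big[(\eta-b_s)\rho_s\theta_s(\cU)\big]\leq\bbE_\cU\big[\Psi_s\,\theta_s(\cU)\big].
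\end{equation}
If $w(z_\cU)\geq1/2$, then the $(k-1)$-dimensional space $\cU$ contains at least $N/(2q)$ columns. Thus $\theta_s(\cU)\leq1+\varepsilon'$ by the definition of $\varepsilon'$. If $w(z_\cU)<1/2$, then $\theta_s(\cU)\leq4$, while $\Psi_s\leq2\cdot2^{-k/2}$ by \eqref{eq:Psi}. So the right-hand side of \eqref{eq:key} is at most $(1+\varepsilon')\bbE_\cU[\Psi_s]+8\cdot2^{-k/2}$.

We apply Lemma~\ref{lem:sizes}, together with the bounds $1+\varepsilon'\leq4$, $8\cdot2^{-k/2}\leq\eta k^{-L}$ and $9e^{11L}\leq k$. The right-hand side of \eqref{eq:key} is then at most $\eta(1+B)$, where
\[
B=\varepsilon'+8qe^{21L}\lambda+k^{1-L}.
\]
With $\sigma=\eta/(q-1)\in(0,1)$, this says that $u_{s+1}\leq(1-\sigma)u_s+\sigma B$. Therefore, for every $s_1\leq s\leq k$,
\[
u_s\leq(1-\kappa)u_{s_1}+\kappa B,\qquad\text{where }\kappa=1-(1-\sigma)^{s-s_1}\leq\frac{m\eta}{q-1}.
\]
Substituting \eqref{eq:early} gives
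\begin{equation}\label{eq:final}
u_s\leq\kappa\varepsilon'+\big(8q\kappa e^{21L}-(1-\kappa)\big)\lambda+4\cdot2^{-m}+k^{1-L}.
\end{equation}
We have $m\eta=O\big((\ln k)^3/k\big)$ and $e^{21L}\leq k^{0.42}$. For large $k$, it follows that
\[
\kappa\leq k^{-1/2}\leq\tfrac12\qquad\text{and}\qquad8q\kappa e^{21L}\leq16m\eta e^{21L}\leq\tfrac12 .
\]
So the coefficient of $\lambda$ in \eqref{eq:final} is nonpositive. Since $L\geq(\ln k)/50-2$, the last two terms of \eqref{eq:final} add up to at most $e^{-(\ln k)^2/60}$. Together with \eqref{eq:early}, this shows that
\[
\theta_s-1\leq k^{-1/2}\varepsilon'+e^{-(\ln k)^2/60}\qquad(0\leq s\leq k).
\]
Taking the supremum over $n\geq N$ and $G$ completes the proof.
\end{IEEEproof}

\section{Optimal Number of Samples for Full Recovery}\label{sec:samples}
We turn to Problem~\ref{pro:samples}. Define
\[
T^*(q,n,k)=n(H_n-H_r)+n\sum_{t=0}^{r-1}\frac{1-\pi_t}{r-t}.
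\]

\begin{theorem}\label{thm:samples}
For every prime power $q$ and all $1\leq k<n$,
\[
T^*(q,n,k)-\frac{12n}{r}\sqrt{\delta(q,d)}\leq T(q,n,k)\leq T^*(q,n,k).
\]
The average of $\bbE[\tau(G)]$ over all rank-$k$ matrices $G\in\bbF_q^{k\times n}$ lies in the same interval.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:samples}]
The upper bound is the random coding argument of \cite{wang,gross}. A matrix of rank less than $k$ has $\beta_{k+t}(G)=0$. So, by \eqref{eq:random}, the average of $\beta_{k+t}(G)$ over the rank-$k$ matrices is at least $\pi_t$. By Lemma~\ref{lem:formula}, the average of $\bbE[\tau(G)]$ is at most $T^*(q,n,k)$.

For the lower bound, let $G$ have rank $k$ and write $\delta=\delta(q,d)$. By Theorem~\ref{thm:rank} and \eqref{eq:pi},
\[
\beta_{k+t}(G)-\pi_t\leq\min\{\delta,2^{-t}\}\leq\sqrt\delta\,2^{-t/2}.
\]
For $0\leq t\leq r-1$, we have $r/(r-t)\leq t+1$. Lemma~\ref{lem:formula} now gives
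\[
T^*(q,n,k)-\bbE[\tau(G)]=n\sum_{t=0}^{r-1}\frac{\beta_{k+t}(G)-\pi_t}{r-t}\leq\frac nr\sqrt\delta\sum_{t\geq0}(t+1)2^{-t/2}\leq\frac{12n}{r}\sqrt\delta .
\]
\end{IEEEproof}

For fixed $q$ and $k=Rn$, Theorem~\ref{thm:samples} is formula \eqref{eq:intro}. To expand it, let
\[
\gamma_{q,j}=\sum_{t\geq0}t^j(1-\pi_t)\qquad(j\geq0),
\]
with the convention $0^0=1$.

\begin{corollary}\label{cor:expansion}
Fix a prime power $q$ and an integer $A\geq1$. Uniformly for $1\leq k<n$,
\[
T(q,n,k)=n(H_n-H_r)+\frac nr\left(\sum_{j=0}^{A-1}\frac{\gamma_{q,j}}{r^j}+O\big(d^{-A}\big)\right).
\]
The first two coefficients are
\[
\gamma_{q,0}=\sum_{i\geq1}\frac1{q^i-1},\qquad\gamma_{q,1}=\frac12\left(\gamma_{q,0}^2+\sum_{i\geq1}\frac1{(q^i-1)^2}\right).
\]
In particular, if $k/n\to R\in(0,1)$, then $T(q,n,k)-n(H_n-H_r)\to\gamma_{q,0}/(1-R)$.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:expansion}]
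For fixed $q$ and $A$, we have $\sqrt{\delta(q,d)}=O(d^{-A})$. It therefore suffices to expand $T^*(q,n,k)$. For $0\leq t\leq r-1$,
\[
0\leq\frac r{r-t}-\sum_{j=0}^{A-1}\frac{t^j}{r^j}=\frac{t^A}{r^A}\cdot\frac r{r-t}\leq\frac{t^A(t+1)}{r^A}.
\]
Multiply by $1-\pi_t\leq2^{-t}$ and sum over $t$. The remainders add up to $O(r^{-A})$, and extending the other sums to $t\geq r$ changes them by an amount that is exponentially small in $r$. Since $r\geq d$, the expansion follows.

To evaluate the coefficients, let $X_1,X_2,\ldots$ be independent with $\Pr[X_i\geq j]=q^{-ij}$ for integers $j\geq0$, and let $X=\sum_iX_i$. If uniform vectors are drawn until they span $\bbF_q^\ell$, the number of draws that do not raise the rank is distributed as $X_1+\cdots+X_\ell$. Hence
\[
\Pr[X_1+\cdots+X_\ell\leq t]=\prod_{i=t+1}^{t+\ell}(1-q^{-i}),
\]
and letting $\ell\to\infty$ gives $\Pr[X\leq t]=\pi_t$. Thus $\gamma_{q,0}=\bbE[X]$ and $\gamma_{q,1}=\frac12\bbE[X(X-1)]$. The formulas follow from $\bbE[X_i]=1/(q^i-1)$ and $\mathrm{Var}(X_i)=\bbE[X_i]+\bbE[X_i]^2$.
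\end{IEEEproof}

Table~\ref{tab:constants} lists the first two coefficients next to the bounds in \eqref{eq:WY}.

\begin{table}[htbp]
\centering
\caption{Bounds on the limit of $(1-R)\big(T(q,n,k)-n(H_n-H_r)\big)$, and the first two coefficients of the expansion}\label{tab:constants}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
$q$ & $2$ & $3$ & $4$\\\hline
Lower bound in \cite{wang} & $0.3333$ & $0.2500$ & $0.2000$\\\hline
Upper bound in \cite{wang} & $4.0000$ & $1.5000$ & $0.8889$\\\hline
Exact limit $\gamma_{q,0}$ & $1.6067$ & $0.6822$ & $0.4211$\\\hline
Next coefficient $\gamma_{q,1}$ & $1.8594$ & $0.3663$ & $0.1466$\\\hline
\end{tabular}
\end{table}

Because Theorem~\ref{thm:rank} holds for every sample size, it also controls the whole distribution of $\tau(G)$.

\begin{corollary}\label{cor:budget}
Let $S$ be a random subset of $[n]$ whose distribution is invariant under permutations. For $G\in\bbF_q^{k\times n}$, let $P(G)$ be the probability that the columns indexed by $S$ span $\bbF_q^k$. Let $\overline P$ be the average of $P(G)$ over all such matrices. Then every $G$ satisfies
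\[
P(G)\leq\overline P+\delta(q,d).
\]
This applies when $S$ is the set of columns seen in a fixed number of reads, and when $S$ is the set of unerased positions on a memoryless erasure channel.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:budget}]
Given $|S|=s$, the set $S$ is a uniform $s$-element set. If $s<k$, no matrix succeeds. If $s\geq k$, then $G$ succeeds with probability at most $\pi_{s-k}+\delta(q,d)$ by Theorem~\ref{thm:rank}, while the average success probability is at least $\pi_{s-k}$ by \eqref{eq:random}. Averaging over $s$ proves the statement.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
We proved that, over a fixed field, the probability that random columns of a matrix have full rank exceeds the value for a random matrix by at most $d^{-\Omega(\log d)}$, where $d=\min\{k,n-k\}$. This determines the optimal coverage depth of linear codes of a fixed rate to all orders in $1/n$. It also shows that no linear construction improves on random codes in any term of the expansion. The following questions remain open.
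\begin{itemize}
\item The largest value of $\beta_k(G)-\pi_0$ lies between $q^{-d-1}/4$ and $Cd^{-c\log_qd}$, and we have not determined its order. Each step of our induction divides the length by $2q$, so the induction stops after $O(\log_qd)$ steps. Is the true gain exponentially small in $d$?
\item We did not optimize the constants, and our bounds are informative only for very large $d$. A version that applies at practical lengths would be useful.
\item When $q$ is a fixed power of $n$, Theorem~\ref{thm:rank} gives only a polynomially small error. How large must $q$ be before structured codes gain a polynomial term over random codes?
\end{itemize}

\end{document}
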